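# Locating a Kemeny consensus: in the worst case, beating a random voter is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a Kemeny consensus can be approximated arbitrarily well in polynomial time, but applications use the ranking itself. We determine how well this ranking can be located in Kendall's tau distance. Assume NP ⊄ BPP and fix any number $N\ge3$ of voters. Then no polynomial-time algorithm improves by a constant factor, on all datasets, on the expected distance obtained by copying a random voter. The optimal worst-case expected distance is a fraction $4/9$ of the pairs for three voters, and $1/2$ for every even $N\ge4$. For these even $N$, the angle bound of Jiao, Korba and Sibony is asymptotically the best tractable worst-case bound at every acute angle. On the positive side, we give an approximation scheme for the cost that also matches the random voter in distance, up to a factor $1+\varepsilon$. We also give a tractable bound on the distance that is, under the same assumption, asymptotically optimal near the blow-ups of every fixed dataset.

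## 1. Introduction

When an aggregation procedure returns a ranking, how far is it from the ideal one? In voting and in meta-search, the ideal is usually a Kemeny consensus, a ranking of minimum average Kendall's tau distance to the voters (Kemeny, 1959; Dwork et al., 2001). Finding one is NP-hard (Bartholdi et al., 1989), even for three voters (Madarasi, 2026; Peters, 2026). The optimal cost admits a polynomial-time approximation scheme (Kenyon-Mathieu & Schudy, 2007), but two rankings of almost equal cost can be far apart.

Jiao et al. (2016) therefore proposed to control the distance to a consensus directly. They bounded it by a function of an angle computed from the data, and asked whether a finer condition could be found. We study the question behind their work: *how precisely can a Kemeny consensus be located in polynomial time?*

The worst-case answer is given by the most naive rule. Pick-a-Perm returns the ranking of a random voter (see Ailon et al., 2008). We prove that for every fixed $N\ge3$, beating its expected distance by any constant factor on all datasets is NP-hard under randomized Turing reductions. The same constructions show that the angle bound has no tractable worst-case improvement for even $N\ge4$, unless P = NP. The obstacle is the presence of distant rankings of nearly optimal cost, and we give a tractable bound showing that it is essentially the only obstacle.

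Section 2 states the problem and reviews earlier work. Section 3 collects the tools and Section 4 presents the results. The lower bounds are proved in Section 5 and the algorithms are analyzed in Section 6.

## 2. Locating a Kemeny consensus

There are $n$ alternatives and $P=\binom n2$ pairs. Rankings are written as words, best alternative first. The distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. For a dataset $\mathcal D=(\sigma_1,\dots,\sigma_N)$, put
$$\bar d(\tau)=\frac1N\sum_{t=1}^N d(\tau,\sigma_t),\qquad r=r(\mathcal D)=\min_\tau\bar d(\tau),\qquad e(\tau)=\bar d(\tau)-r .$$
The set of Kemeny consensuses is $\mathcal K=\mathcal K(\mathcal D)=\{\tau:e(\tau)=0\}$. The set of nearly optimal rankings is $\mathcal K^\varepsilon=\{\tau:e(\tau)\le\varepsilon r\}$. We write $d(\sigma,\mathcal K)$ for the distance from $\sigma$ to the nearest consensus.

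The closest earlier contributions fall into three groups.

- **Bounds computed from the dataset.** Jiao et al. (2016) proved the angle bound recalled in Section 3. Phung & Hamel (2026) derive instance-specific guarantees from constraints satisfied by a consensus. George & Dimitrakakis (2023) observe that a small change in the pairwise frequencies can reverse the consensus.
- **Hardness of exact questions.** Recognizing a consensus is coNP-complete (Fitzsimmons & Hemaspaandra, 2021). Madarasi (2026) proves this for three voters, together with the hardness of deciding the winner or the order of one given pair. These statements do not exclude an algorithm that orders 99% of the pairs correctly.
- **Approximation of NP witnesses.** For several Boolean problems, it is hard to get noticeably more than half the bits of a solution right (Kumar & Sivakumar, 1999; Feige et al., 2000; Sheldon & Young, 2013). Our argument for even $N$ follows the amplification idea of the last two works. For odd $N$ the analogous statement is false, by Proposition 1 below.

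**The Problem.** *How small can a polynomial-time algorithm make the distance from its output to a Kemeny consensus? Given a ranking, how tight a bound on this distance can it certify?*

Our lower bounds hold for the nearest consensus, and our upper bounds hold for every consensus. We use two known results.

**Fact 1** (Madarasi, 2026, Theorem 1; Peters, 2026, Theorem 1). *Given three rankings and an integer, it is NP-complete to decide whether some ranking has total distance to them at most this integer.*

Adding two opposite voters does not change $\mathcal K$, so Fact 1 extends to every odd $N\ge3$.

**Fact 2** (Kenyon-Mathieu & Schudy, 2007). *Fix $b,\varepsilon>0$. Given rational weights $\chi_{uv}\ge0$ with $b\le\chi_{uv}+\chi_{vu}\le1$, a ranking that minimizes $\sum_{v\text{ before }u}\chi_{uv}$ within a factor $1+\varepsilon$ can be found in deterministic polynomial time.*

## 3. Geometric and combinatorial analysis

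The Kemeny embedding $\phi(\sigma)\in\{-1,1\}^P$ records the order of each pair. We extend $\phi$, $\bar d$ and $e$ to distributions on rankings by taking expectations. We let $d(p,p')$ be the expected distance between independent draws from $p$ and $p'$, so that
$$d(p,p')=\tfrac12\big(P-\langle\phi(p),\phi(p')\rangle\big).\tag{1}$$
Let $\mu$ be the distribution of a random voter, and let $\theta(\sigma)$ be the angle between $\phi(\sigma)$ and $\phi(\mu)$. The *angle bound* of Jiao et al. (2016) says that if $\theta(\sigma)$ is acute, then every consensus is within $P\sin^2\theta(\sigma)$ of $\sigma$.

**Proposition 1.** *(i) The expected distance from a random voter to any given consensus is $r$. One has $r\le P/2$, and $r\le\frac12(1-N^{-2})P$ if $N$ is odd.*

*(ii) Every distribution $p$ satisfies $d(p,p)\le r+2e(p)$.*

*Proof.* The first claim is the definition of $r$. Next, $r\le d(\mu,\mu)=\frac12(P-\|\phi(\mu)\|^2)$, and for odd $N$ each coordinate of $\phi(\mu)$ has absolute value at least $1/N$. For (ii), Equation (1) gives
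$$2d(p,\mu)-d(p,p)-d(\mu,\mu)=\tfrac12\|\phi(p)-\phi(\mu)\|^2\ge0,$$
where $d(p,\mu)=r+e(p)$ and $d(\mu,\mu)\ge r$. ∎

The *margin* $w(u,v)$ is the number of voters who place $u$ before $v$, minus the number who do the opposite. The consensuses are the maximizers of the *score*
$$W(\tau)=\sum_{u\text{ before }v\text{ in }\tau}w(u,v)=NP-2N\bar d(\tau).$$
We denote its maximum by $\mathrm{opt}$. All scores on one dataset have the same parity.

A set of alternatives is a *module* if its members all have the same margin against each outside alternative. The next lemma is a form of an observation of Conitzer (2006). Its averaging proof also appears in Peters (2026).

**Lemma 1.** *Let $B_1,\dots,B_k$ be a partition into modules. For a ranking $\pi$ of $\{1,\dots,k\}$, let*
$$\widetilde W(\pi)=\sum_{i\text{ before }j}|B_i||B_j|\,w(B_i,B_j).$$
*Then $\mathrm{opt}=\sum_i\mathrm{opt}(B_i)+\max\widetilde W$. Every consensus restricts to a consensus on each module, and to a maximizer of $\widetilde W$ on each choice of one representative per module.*

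*Proof.* Draw the representatives $b$ uniformly and independently, and let $\tau^b$ be their order in $\tau$. Then
$$W(\tau)=\sum_iW(\tau|_{B_i})+\mathbb E_b\,\widetilde W(\tau^b).\tag{2}$$
All terms can be maximized together by keeping the modules contiguous. ∎

**Lemma 2.** *Let the alternatives be $\mathbb Z/N\mathbb Z$ with $N\ge3$, and let voter $t$ be the rotation $t,t+1,\dots,t-1$. The margins $c(i,j)$ satisfy $\sum_{j\neq i}c(i,j)=0$, and the consensuses are exactly the $N$ rotations.*

*Proof.* One has $c(i,j)=N-2((j-i)\bmod N)$, which gives the first claim. Let $o(i,j,k)$ be $1$ if $j$ is met before $k$ when counting upward from $i$, and $-1$ otherwise. Then $c(i,j)=\sum_{k\ne i,j}o(i,j,k)$. A triple ranked in the order $i,j,k$ therefore contributes $o(i,j,k)+o(j,k,i)+o(i,k,j)=o(i,j,k)$ to the score. All triples contribute $1$ exactly when the ranking is a rotation. ∎

## 4. Main results

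By Proposition 1, Pick-a-Perm achieves expected distance at most $r(\mathcal D)$. Our main result says that even a vanishing relative improvement is out of reach.

**Theorem 1.** *Fix $N\ge3$ and $0<\beta<1$. Suppose that a randomized polynomial-time algorithm $\mathcal A$ satisfies*
$$\mathbb E\,d(\mathcal A(\mathcal D),\mathcal K(\mathcal D))\le(1-n^{-\beta})\,r(\mathcal D)$$
*on all $N$-voter datasets with $n$ large enough. Then NP ⊆ BPP. If $\mathcal A$ is deterministic, then P = NP.*

The condition $N\ge3$ is necessary, since with at most two voters each voter is a consensus. For absolute guarantees, let $\alpha_N$ be the infimum of the numbers $\alpha$ such that some randomized polynomial-time algorithm achieves $\mathbb E\,d(\mathcal A(\mathcal D),\mathcal K)\le\alpha P$ on all $N$-voter datasets.

**Theorem 2.** *If NP ⊄ BPP, then $\alpha_3=4/9$, and $\alpha_N=1/2$ for every even $N\ge4$. Under the same assumption, $4/9\le\alpha_N\le\frac12(1-N^{-2})$ for odd $N\ge5$.*

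With four voters, the best guarantee is thus that of a uniformly random ranking. We turn to certification.

**Theorem 3.** *Fix $N\ge3$ and $\varepsilon>0$. Let $f=2/3$ if $N$ is odd, and let $f\in(0,1)$ be arbitrary if $N$ is even. Given an $N$-voter dataset and a ranking $\sigma$, it is coNP-hard to distinguish the following cases.*

- *Near: $\sigma$ is a consensus, and every consensus is within $\varepsilon P$ of $\sigma$.*
- *Far: every consensus is at distance at least $(f-\varepsilon)P$ from $\sigma$.*

*For even $N$, this holds under the promise that $\theta(\sigma)$ is acute and $|\sin^2\theta(\sigma)-f|\le\varepsilon$.*

So for even $N\ge4$, unless P = NP, every valid polynomial-time bound is essentially as large as the angle bound on some inputs of each acute angle. This happens even on inputs where $\sigma$ is itself a consensus.

*Remark 1.* For three voters the constant $2/3$ is optimal. Suppose that $u$ pairs are unanimous. The average score of a voter is then $3u+(P-u)/3$, and a ranking with a lower score is not a consensus. If $\sigma$ has at least this score and $\sigma^*\in\mathcal K$, then
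$$3u+\tfrac13(P-u)\le\tfrac12\big(W(\sigma)+W(\sigma^*)\big)\le P-d(\sigma,\sigma^*)+2u.$$
Hence $d(\sigma,\sigma^*)\le2P/3$.

The next result describes what can be achieved on an individual dataset, for any number of voters.

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1]$. The following can be computed in deterministic polynomial time.*

*(a) From $\mathcal D$ and $\sigma$, a number $U_\varepsilon$ such that*
$$\max_{\sigma^*\in\mathcal K}d(\sigma,\sigma^*)\ \le\ U_\varepsilon\ \le\ \max_{\tau\in\mathcal K^\varepsilon}d(\sigma,\tau)+\varepsilon\,\bar d(\sigma).$$

*(b) From $\mathcal D$, a distribution $p$ supported on $\mathcal K^\varepsilon$ such that $d(p,\sigma^*)\le(1+\varepsilon)r$ for every $\sigma^*\in\mathcal K$.*

For an arbitrary ranking in $\mathcal K^\varepsilon$, the triangle inequality only gives distance $(2+\varepsilon)r$. Part (b) approaches the optimal cost and the threshold of Theorem 1 at the same time.

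The bound in part (a) is optimal in a local sense. For a ranking $\pi$ of $\{1,\dots,k\}$, its *blow-up* $\pi^M$ replaces each $i$ by a block $H_i$ of $M$ alternatives in a fixed order. Fix a dataset $\mathcal D_0$ and a ranking $\sigma_0$ on $\{1,\dots,k\}$. We call $(\mathcal D,\sigma)$ a *$\delta$-copy* of $(\mathcal D_0,\sigma_0)$ if, after deleting at most a fraction $\delta$ of the alternatives and of the voters, $\sigma$ becomes $\sigma_0^M$ and $\mathcal D$ consists of the blow-ups of the voters of $\mathcal D_0$, each repeated equally often.

**Theorem 5.** *Let $\Delta=k^{-2}\max_{\tau\in\mathcal K(\mathcal D_0)}d(\sigma_0,\tau)$ and $0<\delta<1$.*

*(a) On every $\delta$-copy, $U_\varepsilon\le(\Delta+C(\varepsilon+\delta))n^2$, where $C$ depends only on $\mathcal D_0$.*

*(b) Assume P ≠ NP. Let $U$ be computable in polynomial time, with $U(\mathcal D,\sigma)\ge d(\sigma,\mathcal K(\mathcal D))$ on all inputs. For each $\pi\in\mathcal K(\mathcal D_0)$, there are infinitely many $\delta$-copies on which every consensus restricts to $\pi^M$ and yet $U\ge(\Delta-\delta)n^2$.*

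## 5. Hiding a consensus, and proofs of Theorems 1–3

We start from a large dataset with several distant consensuses. We then add a few alternatives that break the tie according to the answer to a hard problem.

### 5.1. Contests

The *regret* $\gamma(G)$ of a dataset $G$ is $\mathrm{opt}(G)$ minus the score of its first voter. It is an even nonnegative integer.

To *concatenate* datasets on disjoint alternatives, concatenate their $t$-th rankings for each $t$. By Lemma 1, regrets add up under concatenation. A single alternative has regret $0$. For an odd number of voters, at least three, a *pad* is a dataset on two alternatives in which the first voter is outvoted by a margin of one. It has regret $2$.

A *contest* is a tuple $(G_1,\dots,G_q)$ of datasets on disjoint sets $Z_1,\dots,Z_q$ of a common size $m$, such that $\gamma(G_s)$ has a unique maximizer $s^*$. We call $s^*$ the winner. Both $q\ge2$ and the number of voters, which is odd and at least three, are fixed.

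Naming even one loser is hard. The proof uses a pruning argument familiar from the study of membership comparable sets (Beigel et al., 1995; Ogihara, 1995).

**Lemma 3.** *If a polynomial-time algorithm outputs an index $s\ne s^*$ with probability at least $1-e^{-m}$ on every contest, then NP ⊆ BPP. If it is deterministic, then P = NP.*

*Proof.* We compute a consensus of a given dataset $G$ on $m_0$ alternatives. For a word $x$ of distinct alternatives, let $\mathrm{val}(x)$ be the best score of a ranking with prefix $x$. Let $G^x$ be $G$ with the alternatives of $x$ deleted. Let $b(x)$ be the score of $x$ followed by the first voter of $G^x$. Then $\mathrm{val}(x)=b(x)+\gamma(G^x)$.

Given prefixes $x_1,\dots,x_q$, put $b_0=\min_sb(x_s)$. Form $G_s$ by concatenating $q$ copies of $G^{x_s}$ and $q(b(x_s)-b_0)/2+s$ pads. Append single alternatives to reach a common size $m\ge m_0$. Then
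$$\gamma(G_s)=q(\mathrm{val}(x_s)-b_0)+2s.$$
Distinct values of $\mathrm{val}$ differ by at least $2$, so this is a contest whose winner maximizes $\mathrm{val}$. Discarding a loser therefore preserves the largest value among the $q$ prefixes.

We maintain at most $q-1$ prefixes of equal length, one of which extends to a consensus, starting from the empty word. At each stage we extend them by one alternative in all possible ways, and discard losers until at most $q-1$ remain. After $m_0$ stages, the best remaining ranking is a consensus. The error probability is at most $qm_0^2e^{-m_0}$, and Fact 1 concludes. ∎

**Lemma 4.** *Suppose that from each contest one can build in polynomial time a dataset $\mathcal D$ on $n\ge m$ alternatives, a subset $H$ of them, and rankings $\rho_1,\dots,\rho_q$ of $H$, such that every consensus restricts to $\rho_{s^*}$ on $H$. Let*
$$R=\min_\pi\frac1q\sum_{s=1}^q d(\pi,\rho_s),$$
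*where $\pi$ ranges over the rankings of $H$. If a polynomial-time algorithm $\mathcal A$ achieves $\mathbb E\,d(\mathcal A(\mathcal D),\mathcal K)\le R-1$ on all these datasets, then NP ⊆ BPP. If $\mathcal A$ is deterministic, then P = NP.*

*Proof.* Run $\mathcal A$ independently $n^5$ times, and let $X_s$ be the average of $d(\mathcal A(\mathcal D)|_H,\rho_s)$ over the runs. We always have $\max_sX_s\ge R$. On the other hand $\mathbb EX_{s^*}\le R-1$, so Hoeffding's inequality gives $\Pr(X_{s^*}\ge R)\le e^{-2n}$. Output an index that maximizes $X_s$ and apply Lemma 3. ∎

We call $H$ the *core* and the other alternatives *auxiliary*.

### 5.2. An odd number of voters

For odd $N$ no margin vanishes, so each auxiliary alternative interacts with the whole core. These interactions are much larger than the regrets, and they must cancel exactly. We obtain this from cyclic symmetry.

**Proposition 2.** *Let $N\ge3$ be odd and let $(G_1,\dots,G_N)$ be a contest of $N$-voter datasets. There is an $\ell=O_N(m^3)$ with the following property. Given $N$-voter datasets $B_1,\dots,B_N$ on disjoint sets $H_1,\dots,H_N$ of a common size $M>2N\ell^2$, one can build in polynomial time an $N$-voter dataset with $\ell$ additional alternatives such that:*

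1. *voter $t$ restricts to $H_tH_{t+1}\cdots H_{t-1}$, with each $H_s$ ordered as by voter $t$ of $B_s$;*
2. *every consensus restricts to $H_{s^*}H_{s^*+1}\cdots H_{s^*-1}$, with each $H_s$ ordered by a consensus of $B_s$;*
3. *given a consensus of $G_1$ and rankings $\pi_s$ of the $H_s$, one can extend $\pi_1\cdots\pi_N$ in polynomial time to a ranking that is a consensus whenever $s^*=1$ and $\pi_s\in\mathcal K(B_s)$ for all $s$.*

In the construction, each $Z_s$ is held in the order of its first voter by a scaffold $Y_s$. Placing $H_s$ first pulls $Z_s$ out of its scaffold, which releases exactly the regret $\gamma(G_s)$.

*Proof.* Write $N=2a+1$ and $L=Nm^2$. Indices of voters and blocks are taken modulo $N$.

**Packages.** Fix $s$, and let $z_1\cdots z_m$ be the first voter of $G_s$. Introduce new alternatives $Y_s=Y^1\cdots Y^m$, ranked in the same order by all voters, with $|Y^i|=L$ for $i<m$ and $|Y^m|=(m+N)L$. On the *package* $\Pi_s=Y_s\cup Z_s$:

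- voter $s+1$ uses $z_1Y^1z_2Y^2\cdots z_mY^m$;
- the $a$ voters $s+2,\dots,s+a+1$ use $Z_sY_s$;
- the other $a$ voters, who include voter $s$, use $Y_sZ_s$.

For $1\le j\le N$, voter $s+j$ orders $Z_s$ as voter $j$ of $G_s$ does. The margins inside $Z_s$ are thus those of $G_s$. For $y\in Y^j$, we have $w(z_i,y)=1$ if $j\ge i$, and $w(z_i,y)=-1$ otherwise. In particular,
$$\sum_{y\in Y_s}w(z,y)\ge(N+1)L\qquad\text{for all }z\in Z_s.\tag{3}$$

The ranking $z_1Y^1\cdots z_mY^m$ is a consensus on $\Pi_s$. Indeed, it follows the majority on every pair that meets $Y_s$. A ranking that orders $Z_s$ differently places some $z_{i+1}$ before $z_i$. It then opposes the majority on a pair containing $y$, for each $y\in Y^i$. It loses at least $2L$ on these pairs, and gains at most $2N\binom m2<2L$ inside $Z_s$. Hence
$$\mathrm{opt}(\Pi_s)=\kappa+\mathrm{opt}(G_s)-\gamma(G_s),\tag{4}$$
where $\kappa$ does not depend on $s$.

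**The dataset.** Voter $t$ is
$$\Pi_{t-a}\cdots\Pi_{t-1}\ \ Y_t\ H_t\ Z_t\ \ H_{t+1}\cdots H_{t+N-1}\ \ \Pi_{t+1}\cdots\Pi_{t+a},$$
with the internal orders prescribed above and in item 1. Let $\ell$ be the total size of the packages.

For $i\ne j$, the margin between $H_i$ and $H_j$ is the number $c(i,j)$ of Lemma 2, and so is the margin between $\Pi_i$ and $\Pi_j$. Between $\Pi_s$ and the blocks, all voters except $s$ cancel. So a member of $Y_s$ has margin $1$ against every block. A member of $Z_s$ has margin $-1$ against $H_s$ and margin $1$ against the other blocks.

By Lemma 1 we may contract each $H_s$ to a point $h_s$, and maximize
$$\widetilde W=M^2W_1+MW_2+W_3 .$$
Here $W_1$ scores the pairs of points, $W_2$ the pairs made of a point and an auxiliary alternative, and $W_3$ the auxiliary pairs. These are integers with $|W_2|\le N\ell$ and $|W_3|\le N\ell^2/2$. Since $M>2N\ell^2$, the triple $(W_1,W_2,W_3)$ is maximized lexicographically.

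**First term.** By Lemma 2, the points appear in an order $h_sh_{s+1}\cdots h_{s-1}$, and all $s$ are tied.

**Second term.** Fix $s$. Say that an auxiliary alternative is in *slot* $i$ if exactly $i$ points precede it. A member of some $Y_j$ then contributes $N-2i$ to $W_2$. If $h_j$ is the $p$-th point, a member of $Z_j$ contributes $N-2-2i$ for $i<p$, and $N+2-2i$ for $i\ge p$. So $W_2$ is maximal exactly when:

- all of $Z_s$ is in slot $1$;
- each member of $Z_{s+1}$ is in slot $0$ or $2$;
- all other auxiliary alternatives are in slot $0$.

This maximum does not depend on $s$.

**Third term.** Suppose that some $z\in Z_{s+1}$ is in slot $2$, and move it to the very first position. This preserves $W_1$ and $W_2$. It changes $W_3$ by $2\sum_xw(z,x)$, summed over the auxiliary $x$ that preceded $z$. These include all the sets $Y_j$.

The sets $Y_j$ with $j\ne s+1$ contribute $0$ to the sum, by Lemma 2. The set $Y_{s+1}$ contributes at least $(N+1)L$, by (3). The members of the sets $Z_j$ contribute at least $-N^2m$. The change is therefore positive, and no maximizer uses slot $2$.

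It remains to order $Z_s$ in slot $1$ and the set $A_s$ of all other auxiliary alternatives in slot $0$. The best value of $W_3$ is
$$\mathrm{opt}(G_s)+\mathrm{opt}(A_s)+\sum_{x\in A_s,\,z\in Z_s}w(x,z).$$
By cyclic symmetry, the last sum does not depend on $s$. Apply Lemma 1 to $A_s$, with modules $Y_s$ and $\Pi_j$ for $j\ne s$. Again by symmetry, $\mathrm{opt}(A_s)-\sum_{j\ne s}\mathrm{opt}(\Pi_j)$ does not depend on $s$. Up to an additive constant, the best value of $W_3$ is thus $\mathrm{opt}(G_s)-\mathrm{opt}(\Pi_s)$, which equals $\gamma(G_s)-\kappa$ by (4).

Every maximizer therefore has $s=s^*$, and Lemma 1 gives item 2. For item 3, output an optimal order of $A_1$, then $\pi_1$, then the given consensus of $G_1$, then $\pi_2\cdots\pi_N$. An optimal order of $A_1$ is found by trying the $N!$ orders of its modules, whose internal optima are known. ∎

### 5.3. An even number of voters

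When margins can vanish, we can hide any two consensuses of a dataset. By convention, every ranking is a consensus of a dataset with no voters.

**Proposition 3.** *Fix a dataset $\mathcal D_0$ on $\{1,\dots,k\}$ with an even number $N_0\ge0$ of voters, and fix $\tau_1,\tau_2\in\mathcal K(\mathcal D_0)$. From a three-voter contest $(G_1,G_2)$ and an integer $M\ge1$, one can build in time polynomial in $m$ and $M$ a dataset with $N_0+4$ voters, on the core $H_1\cup\dots\cup H_k$ and $\ell\le\mathrm{poly}(m)$ auxiliary alternatives, such that:*

1. *on the core, $N_0$ voters are the blow-ups of those of $\mathcal D_0$, and the other four are blow-ups of two pairs of opposite rankings;*
2. *every consensus restricts to $\tau_{s^*}^M$;*
3. *given a consensus of $G_1$, one can extend $\tau_1^M$ in polynomial time to a ranking that is a consensus whenever $s^*=1$.*

*Proof.* We first build a directed multigraph $\Gamma$. The cost of an order of its vertices is its number of backward arcs.

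**Prices.** The graph contains a path $b_1\to b_2\to\cdots$, each of whose arcs has multiplicity larger than the total number of arcs off the path. Every optimal order respects this path. Each other vertex $v$ then lies in some *gap* $j$, namely after exactly $j$ path vertices.

We can charge $v$ any integer price $g(j)$ for lying in gap $j$, up to an additive constant. To do so, add $|g(j)-g(j-1)|$ arcs between $v$ and $b_j$ for each $j$, directed toward $b_j$ exactly when $g(j)>g(j-1)$.

**The graph.** The other vertices are a switch $x$ and $K=k+2m$ *movable* vertices, namely $h_1,\dots,h_k$ and the members of $Z_1\cup Z_2$. From left to right, the gaps form an initial gap, zone 1, a middle gap, and zone 2. Each zone has $k+m+1$ gaps. In zone $s$, every movable vertex is assigned one gap:

- the $h_i$ get separate gaps, in the order $\tau_s$;
- all of $Z_s$ shares one gap;
- the members of $Z_{3-s}$ get separate gaps, in the order of the first voter of $G_{3-s}$.

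Let $\lambda=3m^2$. A movable vertex pays $0$ in its gap of zone 1, and $\lambda$ in its gap of zone 2. The switch pays $\lambda K$ in the initial gap, and $0$ in the middle gap. All other prices are $\lambda(K+1)$.

We add $2\lambda$ arcs from $x$ to each movable vertex. Finally, for $u,v\in Z_s$ with $w(u,v)>0$ in $G_s$, we add $w(u,v)$ *internal* arcs from $u$ to $v$. There are fewer than $\lambda$ internal arcs.

Ignore the internal arcs for the moment, so that all costs are multiples of $\lambda$. If $x$ is in the initial gap, a movable vertex costs $0$ in its gap of zone 1 and $\lambda$ in its gap of zone 2. If $x$ is in the middle gap, these costs are $2\lambda$ and $\lambda$. The minimum total is therefore $\lambda K$. It requires all movable vertices to use their gaps in one zone $s$, and both zones attain it.

Given $s$, the set $Z_s$ can be ordered freely, while $Z_{3-s}$ follows its first voter. The least number of backward internal arcs is then a constant minus $\gamma(G_s)/2$. So every optimal order of $\Gamma$ uses zone $s^*$, and induces $\tau_{s^*}$ on the $h_i$.

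**The dataset.** We use the subdivision of Dwork et al. (2001); see also Biedl et al. (2009). Each $h_i$ becomes the block $H_i$. Every other vertex, and every arc, becomes one alternative. List the vertices as $v_1,\dots,v_p$. Let $O_j$ and $I_j$ list the arcs leaving and entering $v_j$, and let a bar denote reversal. Take the four voters
$$v_1O_1\cdots v_pO_p,\qquad v_p\bar O_p\cdots v_1\bar O_1,\qquad I_1v_1\cdots I_pv_p,\qquad \bar I_pv_p\cdots\bar I_1v_1 .$$
Apart from pairs inside a block, their only positive margins are $2$ from the tail of each arc to that arc, and $2$ from each arc to its head.

Add the blow-ups of the voters of $\mathcal D_0$. Half of them place the auxiliary alternatives first in a fixed order, and the other half place them last in the reverse order. These voters change no margin involving an auxiliary alternative. Item 1 holds.

Contract the blocks by Lemma 1, and fix an order of the vertices. The arc alternatives can be placed independently of one another. A forward arc can satisfy both of its margins. A backward arc must oppose one of them, and the least possible loss is $4$, because no arc joins two blocks. The best value of $\widetilde W$ is thus
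$$\text{constant}+M^2\,W_{\mathcal D_0}(\text{order of the }h_i)-4\,(\text{number of backward arcs}).$$
Since $\tau_{s^*}\in\mathcal K(\mathcal D_0)$, an optimal order of $\Gamma$ optimizes both terms. Every maximizer must then do so, which proves item 2. For item 3, use zone 1, order $Z_1$ by the given consensus, and place each arc alternative optimally. ∎

### 5.4. Proof of Theorem 1

For odd $N$, apply Proposition 2 with unanimous datasets $B_s$. Let $H=\bigcup_sH_s$, and let $\rho_s$ be the restriction of voter $s$ to $H$. Then $R=r(\mathcal D|_H)$ by definition, and $R\ge d(\rho_1,\rho_2)/N\ge M^2/N$.

For even $N$, apply Proposition 3 to a dataset $\mathcal D_0$ made of $(N-4)/2$ pairs of opposite voters. Take opposite rankings $\tau_1,\tau_2$ and put $\rho_s=\tau_s^M$. Pairs within a block are unanimous and pairs across blocks are tied, so
$$R=r(\mathcal D|_H)=\tfrac12\tbinom k2M^2.\tag{5}$$
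Here $k=2$ suffices, and again $R\ge M^2/N$.

In both cases at most $\ell n$ pairs involve an auxiliary alternative, so $r(\mathcal D)\le R+\ell n$. Therefore
$$(1-n^{-\beta})\,r(\mathcal D)\le R+\ell n-n^{-\beta}R .$$
For $M\ge\ell$ we have $n\le(N+1)M$. Hence $\ell n=O(\ell M)$, while $n^{-\beta}R=\Omega(M^{2-\beta})$. Since $\beta<1$, taking $M$ to be a large enough polynomial in $m$ makes the right-hand side at most $R-1$. Lemma 4 concludes. ∎

### 5.5. Proof of Theorem 2

The upper bounds are given by Proposition 1. For even $N$, Equation (5) shows that $R/P\to\frac12(1-1/k)$ as $M/\ell\to\infty$. Since $k$ can be any constant, Lemma 4 gives $\alpha_N\ge1/2$.

For $N=3$ we iterate Proposition 2, always with the same contest. Let $\mathcal D^{(0)}$ be unanimous on $M>6\ell^2$ alternatives. Build $\mathcal D^{(j+1)}$ by taking three copies of $\mathcal D^{(j)}$ as $B_1,B_2,B_3$.

Fix a constant $j$, and let the core of $\mathcal D^{(j)}$ consist of its $3^j$ copies of $\mathcal D^{(0)}$. At most $3^j\ell$ alternatives are auxiliary. Let $\rho_s$ be the restriction of voter $s$ to the core. By induction on $j$, every consensus restricts to $\rho_{s^*}$.

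Let $Q=\binom{3^j}2M^2$ be the number of core pairs that lie in different copies of $\mathcal D^{(0)}$. Two rotations of three equal blocks disagree on two of the three pairs of blocks. Hence
$$d(\rho_s,\rho_t)=\tfrac23Q\qquad(s\ne t).\tag{6}$$
By Lemmas 1 and 2 and induction, each $\rho_s$ is a consensus of $(\rho_1,\rho_2,\rho_3)$. So $R=\frac13\sum_td(\rho_1,\rho_t)=\frac49Q$.

As $M/\ell\to\infty$ we have $Q/P\to1-3^{-j}$. Since $j$ is arbitrary, Lemma 4 gives $\alpha_3\ge4/9$. Adding pairs of opposite voters extends this bound to all odd $N$. ∎

### 5.6. Proof of Theorem 3

By Fact 1, it is NP-hard to decide whether $\gamma(G)\ge g$, given a three-voter dataset $G$ and a polynomially bounded even integer $g\ge2$.

Let $G_1$ be a concatenation of $g-1$ pads, and $G_2$ a concatenation of two copies of $G$. When a third dataset is needed, let $G_3$ be unanimous. Equalize the sizes with single alternatives. The regrets are $2g-2$, $2\gamma(G)$ and $0$. So the winner is $2$ if $\gamma(G)\ge g$, and $1$ otherwise. A consensus of $G_1$ is known.

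Apply the constructions of Section 5.5 to this contest. Let $\sigma$ be the extension of $\rho_1$ given by item 3 of Proposition 3, or by item 3 of Proposition 2 used recursively.

If $s^*=1$, then $\sigma$ is a consensus and agrees with every consensus on the core. This is the near case once $M/\ell$ is large. If $s^*=2$, every consensus is at distance at least $d(\rho_1,\rho_2)$ from $\sigma$. For odd $N$, this is the far case by (6), once $j$ and $M/\ell$ are large.

For even $N$, choose $k$ with $1-1/k>f$. Append a common tail of new alternatives to all voters and to $\sigma$. By Lemma 1, this appends the same tail to every consensus. Choose its length so that $f'=\binom k2M^2/P$ is as close to $f$ as desired. The case $s^*=2$ is then the far case.

On pairs with no auxiliary alternative, $\phi(\mu)$ vanishes across two blocks and coincides with $\phi(\sigma)$ elsewhere. Thus both $\langle\phi(\sigma),\phi(\mu)\rangle$ and $\|\phi(\mu)\|^2$ equal $(1-f')P+O(\ell n)$. It follows that $\theta(\sigma)$ is acute and that $\sin^2\theta(\sigma)=f'+O(\ell/n)$. ∎

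## 6. Tractable guarantees, and proofs of Theorems 4 and 5

### 6.1. A penalized farthest ranking

Put $\Lambda=1+3/\varepsilon$ and $\eta=\varepsilon/4$. For a distribution $p$ on rankings, define
$$F_p(\tau)=d(p,\tau)-\Lambda e(\tau).$$
For $\sigma^*\in\mathcal K$, the triangle inequality gives $d(\tau,\sigma^*)\le\bar d(\tau)+\bar d(\sigma^*)=2r+e(\tau)$. Hence
$$F_p(\tau)-F_p(\sigma^*)\le2r-3e(\tau)/\varepsilon.\tag{7}$$

**Lemma 5.** *Given $\mathcal D$ and an explicitly listed rational distribution $p$, one can find in polynomial time a ranking $\tau$ with $F_p(\tau)\ge\max F_p-\eta\,\bar d(p)$.*

*Proof.* Let $\mu_{uv}$ and $p_{uv}$ be the probabilities that $u$ precedes $v$ under $\mu$ and $p$. Set
$$\chi_{uv}=\mu_{uv}+\frac{|\mu_{uv}-p_{uv}|-p_{uv}}{\Lambda}.$$
Then $\chi_{uv}\ge(1-1/\Lambda)\mu_{uv}\ge0$ and $\frac12\le\chi_{uv}+\chi_{vu}\le\frac32$. So Fact 2 applies after rescaling.

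Let $S=\sum_{\{u,v\}}|\mu_{uv}-p_{uv}|$. Since $|x-y|\le x(1-y)+y(1-x)$ on $[0,1]^2$, we have $S\le\bar d(p)$. The objective of Fact 2 at $\tau$ equals $r+(S-F_p(\tau))/\Lambda$. At a consensus it is at most $r+S/\Lambda\le2\bar d(p)$. Relative accuracy $\eta/(2\Lambda)$ therefore suffices. ∎

### 6.2. Proof of Theorem 4

**(a)** Apply Lemma 5 to the point mass at $\sigma$, and output $U_\varepsilon=F_\sigma(\tau)+\eta\bar d(\sigma)$. Then $U_\varepsilon\ge F_\sigma(\sigma^*)=d(\sigma,\sigma^*)$ for every consensus $\sigma^*$. By (7), every exact maximizer of $F_\sigma$ lies in $\mathcal K^\varepsilon$. So $\max F_\sigma\le\max_{\tau'\in\mathcal K^\varepsilon}d(\sigma,\tau')$, which gives the upper bound.

**(b)** If $r=0$ the voters are unanimous, so assume $r>0$. We apply the method of Frank & Wolfe (1956) to the potential $\Phi(p)=d(p,p)-2\Lambda e(p)$. Write $F_p(p)=d(p,p)-\Lambda e(p)$.

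**Method 1.**

1. Find $\tau_0\in\mathcal K^\varepsilon$ by Fact 2. Let $p$ be the point mass at $\tau_0$, and let $\hat r=\bar d(\tau_0)\in[r,2r]$.
2. Compute $\tau$ from $p$ by Lemma 5.
3. If $F_p(\tau)\le F_p(p)+\eta\hat r$, return $p$. Otherwise replace $p$ by the mixture $(1-\zeta)p+\zeta\tau$, with $\zeta=\eta/8$, and go to step 2.

The support of $p$ stays in $\mathcal K^\varepsilon$. Indeed, as long as it does, we have $\eta\bar d(p)\le r$, and (7) then gives $e(\tau)\le\varepsilon r$. In particular $d(p,\tau)\le\bar d(p)+\bar d(\tau)\le4r$.

Each update increases $\Phi$ by
$$2\zeta\big(F_p(\tau)-F_p(p)\big)-\zeta^2\big(2d(p,\tau)-d(p,p)\big)\ \ge\ 2\zeta\eta r-8\zeta^2r\ =\ \eta^2r/8 .$$
Initially $\Phi\ge-2\Lambda r$, and Proposition 1(ii) gives $\Phi\le r$ throughout. The number of updates is thus bounded by a function of $\varepsilon$.

Proposition 1(ii) also gives $F_p(p)\le r$. On termination, every consensus $\sigma^*$ therefore satisfies
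$$d(p,\sigma^*)=F_p(\sigma^*)\le F_p(\tau)+2\eta r\le F_p(p)+4\eta r\le(1+\varepsilon)r.\qquad∎$$

### 6.3. Proof of Theorem 5

**(a)** Let $\mathcal B$ be the dataset left after the deletions, and $H$ its set of alternatives. For every ranking $\tau$, the value $\bar d(\tau)$ in $\mathcal D$ and the value $\bar d(\tau|_H)$ in $\mathcal B$ differ by at most $2\delta n^2$. So if $\tau\in\mathcal K^\varepsilon(\mathcal D)$, then $e_{\mathcal B}(\tau|_H)\le\xi$, where $\xi=(\varepsilon+4\delta)n^2$.

Let $I$ count the pairs inside blocks that $\tau$ reverses. As in (2),
$$e_{\mathcal B}(\tau|_H)=I+M^2\,\mathbb E_b\,e_{\mathcal D_0}(\tau^b).$$
If $\mathcal D_0$ has $N_0$ voters, then $e_{\mathcal D_0}\ge1/N_0$ outside $\mathcal K(\mathcal D_0)$. Hence $I\le\xi$ and $\Pr(\tau^b\notin\mathcal K(\mathcal D_0))\le N_0\xi/M^2$. It follows that
$$d(\sigma,\tau)\le\delta n^2+I+M^2\,\mathbb E_b\,d(\sigma_0,\tau^b)\le(\Delta+\delta)n^2+(1+k^2N_0)\xi .$$
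Theorem 4(a) concludes, since $\bar d(\sigma)\le n^2$.

**(b)** Repeat $\mathcal D_0$ an even number of times, large enough that four more voters form a fraction at most $\delta$. Apply Proposition 3 to the contest of Section 5.6, with $\tau_1=\pi$ and with $\tau_2$ a consensus of $\mathcal D_0$ farthest from $\sigma_0$. Take $M\ge\ell/\delta$, and let $\sigma$ extend $\sigma_0^M$. This produces a $\delta$-copy.

If $s^*=2$, then $U\ge M^2d(\sigma_0,\tau_2)=\Delta(kM)^2\ge(\Delta-\delta)n^2$, using $\Delta\le1/2$. If $s^*=1$, every consensus restricts to $\pi^M$. Suppose that only finitely many copies of the latter kind had $U\ge(\Delta-\delta)n^2$. Comparing $U$ with this threshold would then decide whether $\gamma(G)\ge g$ on all large inputs, and P would equal NP. ∎

## 7. Conclusion and discussion

Approximating the cost of a Kemeny consensus and approximating the ranking itself are very different tasks. The first can be done to any fixed precision. For the second, with three or more voters and unless NP ⊆ BPP, the worst-case guarantee of a random voter cannot be improved by any constant factor. On an individual dataset, one can still certify a bound that is essentially the distance to the farthest nearly optimal ranking.

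Our lower bounds are worst-case statements that rely on near ties. They are compatible with the good behavior of rules such as the Borda count in the experiments of Jiao et al. (2016). Our algorithms call the approximation scheme of Fact 2, and we make no claim about their practical speed.

Two questions remain open. The first is the exact value of $\alpha_N$ for odd $N\ge5$. The second is the best ratio to $r$ that a deterministic algorithm can guarantee. If P ≠ NP, Theorem 1 and Fact 2 place it between $1$ and $2$.
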